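# Coplanar VMAT under a Geometric Dose Model: An Additive Approximation Scheme and the Sharp Worst-Case Gap to Ideal IMRT

Claude

*Autonomous unpublished manuscript*

We study the model of Akartunalı, Mak-Hau and Tran for choosing fluence weights and multi-leaf collimator (MLC) apertures together in VMAT, under hard dose limits and limits on leaf speed, interdigitation and weight change. We add a geometric assumption: dose is collected along tracks in the collimator plane that a leaf is fast enough to follow, and any two tracks change order a bounded number of times, as projections of points do during a coplanar arc. Dose errors are measured relative to the total weight budget times the variation of the dose coefficients along the tracks. We prove three results. i. If each voxel is reached through a bounded number of adjacent MLC rows, then for every fixed $\varepsilon>0$ a polynomial-time algorithm either proves the prescription infeasible or returns a deliverable plan that, up to dose error $\varepsilon$, meets all limits and attains the optimal dose-volume objective. ii. If a leaf can cross the field $T$ times during the arc, every ideal IMRT plan with the same weight allowance per control point is matched at every voxel, to within $O(T^{-1/3})$, by one arc of constant weight. The error falls to $O(T^{-1/2})$ if the peak weight may be doubled and can be ramped within a bounded number of crossing times. iii. Both exponents are best possible, already for one row and unattenuated parallel beams.

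*Key words:* OR in medicine; Radiotherapy treatment planning; Approximation schemes; Integrality gap; Discrepancy.

---

## 1. Introduction

External radiotherapy aims to give a tumor a prescribed dose while keeping nearby organs below their limits. The beam is shaped by a multi-leaf collimator (MLC), in which each row has a left and a right leaf. In intensity-modulated radiotherapy (IMRT), the gantry stops at each beam direction and several apertures are superposed there. If any superposition is allowed, the attainable dose distributions form a convex set.

In volumetric-modulated arc therapy (VMAT), the gantry keeps moving. Each direction, or *control point*, receives one aperture and one *fluence weight*, and both can change only by limited amounts between control points. Delivery is faster, but the planning problem is not convex. Two questions follow. Can one decide efficiently whether a prescription is deliverable? And how much dose quality does a single arc give up in comparison with ideal IMRT?

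### 1.1 Recent developments in VMAT optimization

Akartunalı, Mak-Hau and Tran [1] raise the first question. They observe that when a penalty-based heuristic, such as that of [18], misses a prescription, the planner cannot tell whether the prescription or the heuristic is at fault. Their mixed-integer program has hard dose limits and settles the matter in principle, but they solve large instances heuristically. Exact decomposition methods for a related model are developed in [11], without a polynomial time bound. The path algorithms of [8, 21] are efficient, but they fit leaf motions to fluence maps that have already been chosen.

The second question is the subject of [6, 22]. Craft and Bortfeld [9] bracket the tradeoff between time and quality numerically on planar phantoms. Bortfeld [5] describes how rotation distorts a leaf sweep in a planar model. Craft et al. [10] merge fluence maps for as long as the dose stays within a chosen tolerance, so the delivery time is known only afterwards. Papp and Unkelbach [17] show that leaf sweeps reproduce an ideal plan if time is ample and the dose matrix is constant on each arc segment. Engberg and Forsgren [13] note that, once rotation is accounted for, this method carries no guarantee relative to the global optimum. Rates for approximating measures by Lipschitz curves appear in [12], for smooth test functions and without MLC constraints.

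We know of no earlier polynomial-time approximation scheme for VMAT with hard dose limits, and of no matching upper and lower bounds on its gap to ideal IMRT.

### 1.2 Contributions of this paper

Our results use the geometry behind the dose matrix. As the gantry turns, each point of the patient traces a *track* in the collimator plane. We assume that a leaf can keep pace with every track and that any two tracks change order at most $\kappa$ times. For one coplanar revolution with continuous leaf positions, $\kappa=8$ suffices.

Let $K$ be the number of control points and $\tau$ the number of steps a leaf needs to cross the field. The errors below are relative to the total weight budget times a parameter $\Gamma$, which measures the variation of the dose coefficients along the tracks.

1. **An approximation scheme (Theorem 4.2).** Suppose each voxel is reached through at most $w$ adjacent rows. For fixed $\kappa$, $w$ and $\varepsilon$, the model of [1] can be solved in polynomial time up to dose error $\varepsilon$. All machine constraints hold exactly, the fluence weights are optimized, and a report of infeasibility is always correct. The ratio $K/\tau$ need not be large.

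2. **The gap to ideal IMRT (Theorem 3.1).** One arc of constant weight matches any ideal plan with the same weight allowance to within $O((\kappa\tau/K)^{1/3})$. If the peak weight may be doubled and can be ramped in $O(\tau)$ steps, the error is $O((\kappa\tau/K)^{1/2})$, with no increase in total weight. The constants are absolute, so the numbers of voxels and rows do not enter.

3. **Sharpness (Theorem 3.2).** Neither exponent can be improved. The examples use one row, point voxels and unattenuated parallel beams on a partial arc.

The main idea is to let the leaves follow tracks instead of sweeping across the field. Several tools are borrowed: reweighting against crossings [7], majority voting over the rounds of a game [14], sparsifying a minimax strategy by VC theory [16], shifting [3], and the Shapley–Folkman argument [19].

### 1.3 Organization of the Paper

Section 2 states the model and its ideal relaxation. Section 3 gives the assumptions and determines the worst-case gap. Section 4 presents the algorithms, and Section 5 concludes. Two auxiliary proofs are in the appendix.

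## 2. A Formulation in Terms of Leaf Trajectories

### 2.1 Notation and Problem Description

Let:

- $i=1,\dots,m$ index the MLC rows, and $k=1,\dots,K$ the control points;
- $X$ be the set of leaf positions, either $[0,n]$ (the *continuous* case) or $\{0,\dots,n\}$ (the *grid* case);
- $\delta>0$ be the largest leaf move between control points, an integer in the grid case, and $\tau=\lceil n/\delta\rceil$;
- $\Lambda=\{\ell_1,r_1,\dots,\ell_m,r_m\}$ be the set of leaves;
- $\lambda'\preceq\lambda$ mean that $\lambda'=\lambda$, or that $\lambda'=\ell_i$ and $\lambda=r_{i'}$ with $|i-i'|\le1$;
- $\bar M$, $\Delta$ and $Z>0$ bound each fluence weight, its change between control points, and the total weight;
- $V$ be the voxels and $V_t$ the target voxels, with dose limits $L_v,U_v$ and desired target dose $\bar d$.

A *trajectory* is a map $f:\{1,\dots,K\}\to X$ with $|f(k+1)-f(k)|\le\delta$. The relation $\preceq$ is transitive, and each leaf $\lambda$ has at most four leaves $\lambda'\preceq\lambda$.

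The dose data consist of a finite set $P$ of *tracks* $p:\{1,\dots,K\}\to X\setminus\{0\}$ and of coefficients $a_{vip}(k)\ge0$. Voxel $v$ receives $a_{vip}(k)$ per unit weight if position $p(k)$ is open in row $i$ at control point $k$. In algorithmic statements these data are listed explicitly as rational numbers. The letter $C$ denotes absolute constants, not always the same one.

### 2.2 The Formulation

A *plan* consists of weights $z^k$ and leaf positions $g_\lambda(k)$.

**Formulation 2.1**

$$\max\ |\{v\in V_t: d_v\ge\bar d\}| \tag{1}$$

subject to

$$g_{\lambda'}(k)\le g_\lambda(k)\qquad \forall\,\lambda'\preceq\lambda,\ \forall k, \tag{2}$$

$$g_\lambda\text{ is a trajectory}\qquad\forall\lambda\in\Lambda, \tag{3}$$

$$0\le z^k\le\bar M,\qquad |z^{k+1}-z^k|\le\Delta,\qquad \sum_k z^k\le Z, \tag{4}$$

$$L_v\le d_v\le U_v\qquad\forall v\in V, \tag{5}$$

where

$$d_v=\sum_k z^k\sum_{i,p}a_{vip}(k)\,\mathbf 1[g_{\ell_i}(k)<p(k)\le g_{r_i}(k)]. \tag{6}$$

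A vector in $X^\Lambda$ that satisfies (2) is an *aperture*. A plan that satisfies (2)–(4) is *deliverable*.

In the grid case with $Z=\bar MK$, this is Formulation 2.1 of [1], with right-leaf indices lowered by one and with beamlet coefficients $D^k_{ijv}=\sum_{p:\,p(k)=j}a_{vip}(k)$. If the MLC allows interdigitation, one keeps only $i=i'$ in the definition of $\preceq$, and all proofs remain valid.

### 2.3 The Ideal Relaxation

**Definition 2.1** *An ideal plan of level $M$ assigns to each control point $k$ a finitely supported probability distribution $\mu_k$ on apertures. Its dose is the expectation of (6) with $z^k=M$ and $g(k)\sim\mu_k$.*

Closed apertures are allowed, so this is IMRT from all $K$ directions with total weight at most $M$ in each. Every deliverable plan has the same dose as some ideal plan of level $\bar M$.

We compare plans through the quantities

$$H(\lambda,p,t)=\sum_{k\le t}z^k\,\mathbf 1[g_\lambda(k)<p(k)],$$

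taking expectations for ideal plans. With $a_{vip}(K+1)=0$, put

$$\Gamma=\max_{v}\sum_{i,p}\sum_{k=1}^K|a_{vip}(k)-a_{vip}(k+1)|.$$

**Proposition 2.1** *Any two plans, ideal or deliverable, satisfy $\|d-d'\|_\infty\le2\Gamma\|H-H'\|_\infty$.*

*Proof.* By (2) and summation by parts,

$$d_v=\sum_{i,p,t}\big(a_{vip}(t)-a_{vip}(t+1)\big)\big(H(\ell_i,p,t)-H(r_i,p,t)\big).\qquad\square$$

For point voxels and a flat depth dose, as in [5], we have $\Gamma=1$. Then $\Gamma Z$ is the dose that an open field delivers with the full budget.

In a pencil-beam model, a voxel has one track for each lateral offset of the kernel. The coefficient $a_{vip}$ collects the kernel weight, the attenuation, the inverse-square factor and the share of row $i$. If these have bounded total variation along the arc, then $\Gamma$ stays bounded as voxels and control points are refined. It does grow with the number of rows that a voxel's projection crosses, so our bounds are most useful when the leaves move in the plane of rotation.

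## 3. Assumptions and Analysis of the Gap

We assume the following from now on.

- **(A1)** Every track is a trajectory.
- **(A2)** For any $p,u\in P$, the sign of $p(k)-u(k)$, taken in $\{-,0,+\}$, changes at most $\kappa$ times as $k$ increases. Here $\kappa\ge1$.

Assumption (A1) says that a leaf can keep pace with the anatomy. For example, [9] uses a leaf speed of 0.5 cm per degree. Under parallel beams, this suffices for every point within 28 cm of the axis.

For (A2), let the source rotate at distance $R_0$ from the axis. At angle $\theta$, a point with transverse coordinates $(x_1,x_2)$ projects to

$$\frac{R_0(x_2\cos\theta-x_1\sin\theta)}{R_0-x_1\cos\theta-x_2\sin\theta}.$$

This is a ratio of trigonometric polynomials of degree at most one. The same is true after adding a constant offset, and for parallel beams.

**Proposition 3.1** *Let the tracks be such ratios, with positive denominators, sampled at increasing angles in $[0,2\pi)$. Suppose the sampled values lie in $(0,n]$ and satisfy (A1). Then (A2) holds with $\kappa=8$. In the grid case, the tracks $\lceil p\rceil$ satisfy (A1), and (A2) with $\kappa=4n$.*

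*Proof.* The numerator of $p-u$ has degree at most two. It therefore vanishes identically or has at most four zeros, and each zero accounts for at most two changes of sign.

Rounding up preserves (A1) when $\delta$ is an integer. For each integer $j$, the set $\{\theta:p(\theta)\le j\}$ is an arc of the circle. Hence each $\lceil p\rceil$ changes value at most $2n$ times. □

We use two standard probabilistic results.

- *The VC bound* [20, Section 8.3]. Let $\xi_1,\dots,\xi_B$ be independent, and let $\mathcal F$ be a finite class of $\{0,1\}$-valued functions of VC dimension at most $D$, where $D\ge1$. Then $\mathbb E\max_{f\in\mathcal F}|\sum_b(f(\xi_b)-\mathbb Ef(\xi_b))|\le C\sqrt{DB}$. The proof, by symmetrization and Dudley's inequality, does not need identical distributions.
- *McDiarmid's inequality* [15]. Let $Y$ be a function of $B$ independent variables that changes by at most 1 when one of them changes. Then $\Pr[Y-\mathbb EY\ge x]$ and $\Pr[\mathbb EY-Y\ge x]$ are both at most $e^{-2x^2/B}$ for $x\ge0$.

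**Proposition 3.2** *The functions $(k,s)\mapsto\mathbf 1[k\le t,\ s<p(k)]$, indexed by $p\in P$ and $t\le K$, form a class of VC dimension at most $\kappa+2$. The same holds with $s\le p(k)$.*

*Proof.* The points of a shattered set have distinct first coordinates $k_1<\dots<k_D$. Take two functions that equal 1 at the last point and have opposite alternating patterns on the others. Both have $t\ge k_D$. The difference of their tracks thus alternates in sign at $k_1,\dots,k_{D-1}$, so $D-2\le\kappa$. □

### 3.1 Upper Bounds on the Gap

**Theorem 3.1** *Assume (A1) and (A2). Let $d^*$ be the dose of an ideal plan of level $M$, where $0<M\le\bar M$ and $MK\le Z$.*

*(a) Some deliverable plan with $z^k\equiv M$ satisfies*

$$\|d-d^*\|_\infty\le C\,\Gamma MK\left(\frac{\kappa\tau}{K}\right)^{1/3}.$$

*(b) Suppose also that $2M\le\bar M$ and $\Delta>0$, and put $\rho=\lceil M/\Delta\rceil$. Some deliverable plan with $z^k\le 2M$ and $\sum_kz^k\le MK$ satisfies*

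$$\|d-d^*\|_\infty\le C\,\Gamma MK\left(\frac{\kappa(\tau+\rho)}{K}\right)^{1/2}.$$

Fix an integer $N\le K$. Divide the control points into $B=\lfloor K/N\rfloor$ consecutive *blocks* of length $N$, leaving fewer than $N$ at the end. The proof first decides, for each block, which tracks each leaf should keep on its left. It then finds leaf motions that nearly carry out these decisions.

**Definition 3.1** *A cut system consists of sets $A_{\lambda b}\subseteq P$, for $\lambda\in\Lambda$ and $b\le B$, such that:*

*(i) $A_{\lambda b}=\{p:p(k)\le s\}$ for some $k$ in block $b$ and some $s\in X$;*

*(ii) $A_{\lambda'b}\subseteq A_{\lambda b}$ whenever $\lambda'\preceq\lambda$.*

**Proposition 3.3** *Let $H^*$ belong to an ideal plan of level $M$. There is a cut system such that, for all $\lambda$, $p$ and $j\le B$,*

$$\left|\,|\{b\le j:p\notin A_{\lambda b}\}|-\frac{H^*(\lambda,p,jN)}{MN}\right|\le C\sqrt{\kappa B}. \tag{7}$$

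*Proof.* Independently for each block $b$, draw a uniform control point $k_b$ of the block and an aperture $g^b\sim\mu_{k_b}$. Write $\xi_b=(k_b,g^b)$ and $\xi=(\xi_1,\dots,\xi_B)$. The sets $A_{\lambda b}(\xi)=\{p:p(k_b)\le g^b_\lambda\}$ form a cut system, and the second term in (7) is the expectation of the first.

Let $Y_i(\xi)$ be the largest left side of (7) over the two leaves of row $i$ and all $p,j$. Proposition 3.2 and the VC bound give $\mathbb EY_i\le C_1\sqrt{\kappa B}$ for an absolute constant $C_1$. Hence the event $\mathcal G_i=\{Y_i\le4C_1\sqrt{\kappa B}\}$ has probability at least $3/4$.

These $m$ events need not have a common point, so we let the sample vary slowly from row to row. For a set $\mathcal E$ of samples, let $\mathcal E^+$ consist of the samples that differ from some member of $\mathcal E$ in at most $2\sqrt B$ blocks. Suppose $\Pr[\mathcal E]\ge1/2$. The lower tail of McDiarmid's inequality shows that the Hamming distance to $\mathcal E$ has mean at most $\sqrt B$. The upper tail then gives $\Pr[\mathcal E^+]\ge1-e^{-2}>3/4$.

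Put $\mathcal E_m=\mathcal G_m$ and $\mathcal E_i=\mathcal G_i\cap\mathcal E_{i+1}^+$. By downward induction, $\Pr[\mathcal E_i]\ge1/2$ for all $i$. Starting from any $\xi^1\in\mathcal E_1$, we can therefore choose samples $\xi^i\in\mathcal E_i$ such that consecutive ones differ in at most $2\sqrt B$ blocks.

Give row $i$ the sets defined by $\xi^i$, with one exception. If $i<m$ and $\xi^i_b\ne\xi^{i+1}_b$, *open* row $i$ in block $b$ by setting $A_{\ell_ib}=\emptyset$ and $A_{r_ib}=P$. This changes the left side of (7) by at most $2\sqrt B$ and preserves (i). Every inclusion in (ii) that involves an opened row is trivial. Two adjacent unopened rows use the same sample in that block, so (ii) holds for them too. □

Call a control point $k$ of block $b$ a *mismatch* for $(\lambda,p)$ if exactly one of the statements $p(k)\le g_\lambda(k)$ and $p\in A_{\lambda b}$ is true.

**Proposition 3.4** *Given a cut system, one can compute in polynomial time apertures $g(1),\dots,g(BN)$ that obey the speed limit inside each block and have at most $10\sqrt{\kappa KN}$ mismatches for every pair $(\lambda,p)$.*

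*Proof.* We first bound a weighted average of the mismatch counts. Let $\nu$ be a positive probability distribution on $\Lambda\times P$, and let $\nu_\lambda$ be its conditional distribution on $P$ given $\lambda$. Put $\eta=2\sqrt{\kappa N/K}$. For $k$ in block $b$, define

$$q_\lambda(k)=\min\{s\in X:\ \nu_\lambda\{u\in A_{\lambda b}:u(k)>s\}\le\eta\},\qquad g_\lambda(k)=\max_{\lambda'\preceq\lambda}q_{\lambda'}(k).$$

Each track moves at most $\delta$ per step. Inside a block, the same is therefore true of the quantile $q_\lambda$ and of $g_\lambda$. Constraint (2) holds by construction. There are two kinds of mismatch.

*Case 1: $p\in A_{\lambda b}$ and $p(k)>g_\lambda(k)$.* At each $k$, such tracks have $\nu_\lambda$-weight at most $\eta$. They contribute at most $\eta K$ to the $\nu$-average.

*Case 2: $p\notin A_{\lambda b}$ and $p(k)\le g_\lambda(k)$.* Then $0<p(k)\le q_{\lambda'}(k)$ for some $\lambda'\preceq\lambda$. By minimality of $q_{\lambda'}(k)$, the tracks $u\in A_{\lambda'b}$ with $u(k)\ge p(k)$ have $\nu_{\lambda'}$-weight greater than $\eta$. Each of them lies in $A_{\lambda b}$, so $u<p$ at the control point that defines $A_{\lambda b}$. Thus $u-p$ changes sign inside block $b$. By (A2), for fixed $p$ and $\lambda'$, this can happen for weight greater than $\eta$ in at most $\kappa/\eta$ blocks. There are at most four choices of $\lambda'$, so $(\lambda,p)$ has at most $4\kappa N/\eta$ mismatches of this kind.

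The $\nu$-average is therefore at most $\beta:=\eta K+4\kappa N/\eta=4\sqrt{\kappa KN}$.

Now apply the multiplicative weights theorem [2, 14]. It takes a routine that, for any weighting of finitely many tests, returns losses in $[0,K]$ with weighted mean at most $\beta$. After $O(K^2\log(\text{number of tests}))$ adaptive calls, the average loss of every test is at most $\beta+1$. Our tests are the pairs $(\lambda,p)$, and the losses are the mismatch counts.

Use an odd number of calls, and take the median of the resulting positions for each leaf and control point. Medians preserve (2) and the speed limit. If the median has a mismatch at $k$, then so do more than half of the calls. Every pair thus has at most $2(\beta+1)\le10\sqrt{\kappa KN}$ mismatches. □

*Proof of Theorem 3.1.* Apply Propositions 3.3 and 3.4, and join the blocks in order as follows. Let $e$ be the final aperture of the preceding block. At the $j$th control point of the current block, replace $g_\lambda$ by the median of $g_\lambda$, $e_\lambda-j\delta$ and $e_\lambda+j\delta$. This preserves (2), enforces (3), and changes nothing once $j\ge\tau$. After the last block, keep the leaves still.

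(a) If $\kappa\tau>K$, any stationary plan of weight $M$ will do, since $\|H-H^*\|_\infty\le MK$. Otherwise take $N=\lceil(\tau^2K/\kappa)^{1/3}\rceil\le K$ and $z^k\equiv M$. The errors from (7), the mismatches, the joins and one incomplete block add up to

$$\|H-H^*\|_\infty\le M\big(CN\sqrt{\kappa B}+10\sqrt{\kappa KN}+\tau B+N\big)\le CM\Big(\sqrt{\kappa KN}+\frac{\tau K}{N}\Big).$$

This is at most $CM(\kappa\tau K^2)^{1/3}$, and Proposition 2.1 gives the claim.

(b) Take $N=2\tau+8\rho$. If $N>K$, the plan with $z\equiv0$ will do. Otherwise consider the weights

$$\min\{2M,\ \Delta(j-\tau)^+,\ \Delta(N-j)\},\qquad j=1,\dots,N.$$

At least $N/2$ of them equal $2M$, so they can be scaled down to have sum $MN$. Use the scaled weights in every block, and weight zero after the last block. Then (4) holds, and the beam is off during the joins. Each mismatch costs at most $2M$, so

$$\|H-H^*\|_\infty\le M\big(CN\sqrt{\kappa B}+20\sqrt{\kappa KN}+N\big)\le CM\sqrt{\kappa K(\tau+\rho)}.$$

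Proposition 2.1 completes the proof. □

### 3.2 The Special Case of a Single Row: Matching Lower Bounds

**Theorem 3.2** *Let $\tau\ge20$ and $K\ge50\tau$ be integers. For each statement below there is a continuous instance with one row, unattenuated parallel beams and point voxels, satisfying (A1) and (A2) with $\kappa=2$ and $\Gamma=1$, and an ideal plan of level 1 with dose $d^*$, for which the statement holds.*

*(a) Every plan satisfying (2), (3) and $0\le z^k\le1$ has $\|d-d^*\|_\infty\ge K(\tau/K)^{1/3}/2000$.*

*(b) Every plan satisfying (2), (3), $0\le z^k\le2$ and $\sum_kz^k\le K$ has $\|d-d^*\|_\infty\ge K(\tau/K)^{1/2}/2000$.*

*Proof.* We construct a linear function of the doses whose best leaf position cycles rapidly among four distant parts of the field.

*Geometry.* Number the control points $k=0,\dots,K-1$ and let $\tan\theta_k=k/K$. Put $n=300$ and $\delta=300/\tau$. A voxel at $(x_1,x_2)$ has the single track $x_1\cos\theta_k+x_2\sin\theta_k$, with coefficient 1. We describe a position $s$ at control point $k$ by the coordinate $y=Ks/\cos\theta_k$. The track then becomes the line $y=Kx_1+kx_2$, so $\kappa=2$.

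Let $W=2\omega-1\le K/12$ be an odd positive integer, to be chosen below. Put $R=\lceil\sqrt{K/(4W)}\rceil\le\sqrt{K/W}$. For $j=0,1,2,3$, let $y_j=(98j+3)K$ and define the following half-open *bands*:

- *station* $j$, the band $[y_j-2K,\ y_j+3K)$, of value 1;
- $R$ *flat* bands of width $\omega$ and value $1/R$, with lower edges $y_j+4WRa$ for $0\le a<R$;
- $R$ *sloping* bands of width $\omega$ and value $1/R$, with lower edges $y_j+k-4Wb-jW-\omega+1$ for $0\le b<R$.

Since $4WR(R-1)\le2K$ and $4WR\le2K$, the flat and sloping bands stay inside their station. The flat bands are pairwise disjoint, and so are the sloping ones. Flat band $a$ meets sloping band $b$ exactly when $\lfloor k/W\rfloor=4(Ra+b)+j$. As $K\le4WR^2$, station $j$ contains such an overlap exactly when $\lfloor k/W\rfloor\equiv j\pmod 4$. We then call the station *live*.

Each band edge is the track of a point with $|x_1|\le300$ and $x_2\in\{0,1\}$, and we place a voxel at that point. The tracks lie in $(0,n]$ and move at most $301/K\le\delta$ per step, so (A1) holds.

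*A linear test.* Let $c_v$ be the value of the band if $v$ is its upper edge, and minus that value if $v$ is its lower edge. Then $\sum_v|c_v|=24$. Let $\psi_k(s)\ge0$ be the total value of the bands that contain $s$ at control point $k$. Writing $\ell^k,r^k$ for the two leaf positions, we have

$$\sum_vc_vd_v=\sum_kz^k\big(\psi_k(\ell^k)-\psi_k(r^k)\big).$$

The ideal plan puts $\ell^k$ in the overlap of the live station and sets $r^k=n$. Its value is $K(1+2/R)$. Hence every plan satisfies

$$24\,\|d-d^*\|_\infty\ \ge\ \Phi:=K(1+2/R)-\sum_kz^k\psi_k(\ell^k). \tag{8}$$

The stations are $93K$ apart in the coordinate $y$. In one step, the $y$-coordinate of a leaf changes by at most $K\sqrt2\,\delta+n<465K/\tau$. A move between stations therefore takes more than $\tau/5$ steps. During it the leaf spends at least $\tau/5-1\ge\tau/10$ control points outside all stations.

(a) Let $W$ be the least odd integer not below $(\tau^2K)^{1/3}$. Then $W\le K/12$, $W\le2(\tau^2K)^{1/3}$ and $W/R\ge\tau$. Since $z^k\le1$,

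$$\Phi\ge\sum_k\big(1+2/R-\psi_k(\ell^k)\big).$$

Each term is nonnegative. It is at least $1/R$ if the leaf is outside the live station, and at least 1 if it is outside all stations.

Consider two consecutive windows of $W$ control points, each with one live station. Either the leaf avoids the live station throughout one of the windows, which costs at least $W/R$, or it moves between stations, which costs at least $\tau/10$. There are at least $K/(4W)$ disjoint pairs of windows. Thus $\Phi\ge K\tau/(40W)\ge(\tau K^2)^{1/3}/80$, and (8) gives (a).

(b) Let $W$ be the largest odd integer not above $\tau/20$, so that $W\ge\tau/60$. In $4W$ consecutive control points the leaf visits at most one station, and that station is live for $W$ of them. The leaf therefore lies in an overlap at no more than $W\lceil K/(4W)\rceil\le K/3$ control points. It follows that

$$\sum_kz^k\psi_k(\ell^k)\le K(1+1/R)+\frac{2K}{3R}.$$

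Thus $\Phi\ge K/(3R)\ge\sqrt{\tau K}/24$, and (8) gives (b). □

The ideal plan in this proof uses only one aperture per control point. The gap is therefore caused by leaf speed alone.

## 4. Solution Methodologies

We give two methods. The first is linear programming followed by rounding, and its accuracy depends on $K/\tau$. The second reaches any fixed accuracy.

### 4.1 Rounding the Ideal Relaxation

**Theorem 4.1** *Assume (A1), (A2) and $Z=\bar MK$. A randomized algorithm with polynomial expected running time either proves Formulation 2.1 infeasible or returns a deliverable plan that violates (5) by at most*

$$C\,\Gamma Z\left(\frac{(\kappa+\ln m)\,\tau}{K}\right)^{1/3}.$$

*Proof.* Superpositions of apertures with bounded total weight have a compact linear description [4]. The following version suits our notation. For $s\in P_k:=\{p(k):p\in P\}$, introduce variables $F^k_\lambda(s)=\mu_k\{g_\lambda<s\}$. They lie in $[0,1]$, are nondecreasing in $s$, and satisfy $F^k_{\lambda'}\ge F^k_\lambda$ for $\lambda'\preceq\lambda$.

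Conversely, given such numbers, draw $x$ uniformly from $[0,1)$ and set $g_\lambda=\max(\{0\}\cup\{s\in P_k:F^k_\lambda(s)\le x\})$. This is a random aperture with the required probabilities.

The dose is linear in $F$. So linear programming either finds an ideal plan of level $\bar M$ that satisfies (5) or proves that none exists. In the latter case Formulation 2.1 is infeasible.

In the former case, follow the proof of Theorem 3.1(a) with $\kappa+\ln m$ in place of $\kappa$, but use a single sample $\xi$ for all rows in Proposition 3.3. By McDiarmid's inequality and a union bound, $\max_iY_i\le C\sqrt{(\kappa+\ln m)B}$ with probability at least $1/2$. This condition can be checked, and we resample until it holds. All other steps take polynomial time. □

### 4.2 A Reduction to Simple Plans

When $K/\tau$ is small, the leaves have no spare time in which to join blocks. We instead simplify a deliverable plan without asking its leaves to make any new journeys.

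The *cone* of a track $p$ over an interval $[k_1,k_2]$ is the function

$$k\mapsto\max_{k_1\le k'\le k_2}\big(p(k')-\delta|k-k'|\big).$$

It equals $p$ on the interval and falls away at slope $\delta$ outside it. Let $\mathcal T_Q$ consist of the pointwise maxima of 0 and at most $Q$ cones. Its members are trajectories, and $|\mathcal T_Q|\le(|P|K^2+1)^Q$.

We will often use the following fact. A sequence of nonnegative weights with sum at most $W$ can be cut into at most $2/\gamma+1$ intervals, each of which is a singleton or has weight at most $\gamma W$. Indeed, if the intervals are chosen greedily, any two consecutive ones have total weight above $\gamma W$. When $W=Z$, we call such intervals *$\gamma$-light*.

A set $S\subseteq P$ *screens* a track $p$ from a trajectory $f$ at $k$ if some $u\in S$ satisfies $p(k)\le u(k)\le f(k)$ or $f(k)<u(k)\le p(k)$.

**Proposition 4.1** *For every $\kappa$ and $\varepsilon>0$ there is a number $h$ with the following property. For any trajectory $f$ and any nonnegative weights with $\sum_kz^k\le Z$, some set $S$ of at most $h$ tracks screens each $p\in P$ from $f$, except on a set of control points (depending on $p$) of weight at most $\varepsilon Z$.*

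Next consider a word whose positions carry nonnegative weights. Its *occupation vector* lists the total weight of each letter. A *filling* partitions the positions into intervals, each beginning and ending with the same letter, and overwrites each interval with that letter.

**Proposition 4.2** *For every $\sigma$ and $\varepsilon>0$, a word of total weight $W$ on $\sigma$ letters has a filling with at most $(4\sigma/\varepsilon+1)2^\sigma$ intervals that changes the occupation vector by at most $\varepsilon W$ in the $1$-norm.*

Both propositions are proved in the appendix. They lead to the following structural result.

**Proposition 4.3** *For fixed $\kappa$ and $0<\varepsilon\le1$ there is a constant $Q$ with the following property. For any instance satisfying (A1) and (A2), one can compute in polynomial time a set $\mathcal Z$ of weight sequences such that every deliverable plan $(z,g)$ has a deliverable counterpart $(\hat z,\hat g)$ with*

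$$\hat z\in\mathcal Z,\qquad \hat g_\lambda\in\mathcal T_Q\ \ \forall\lambda,\qquad\|H-\hat H\|_\infty\le6\varepsilon Z.$$

*Proof.* In this proof, "bounded" means bounded in terms of $\kappa$ and $\varepsilon$ only. For each leaf, let $S_\lambda$ be the set that Proposition 4.1 gives for $g_\lambda$. The weights $z$ stay fixed until Step 6.

*Step 1: separating the rows.* Cut the control points into $G\le2/\varepsilon+1$ *segments* that are $\varepsilon$-light. Leave singleton segments unchanged. In any other segment, say the $b$th, *open* the rows $i\equiv b\pmod G$. That is, replace the left leaf by the least trajectory, and the right leaf by the greatest trajectory, that has the original positions at both ends of the segment.

Each row is opened in at most one segment. The remaining rows of a segment fall into *groups* of fewer than $G$ consecutive rows. An opened row satisfies (2) against any trajectories of its neighbors that keep their original end positions. We may therefore modify the groups independently, as long as we keep those positions.

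*Step 2: states.* Fix a segment and one of its groups. Let $S$ be the union of the sets $S_\lambda$ over the leaves of the group, so that $|S|\le2Gh$. Put $\gamma=\varepsilon/(2G^2h\kappa)$. By (A2), the segment can be cut into a bounded number of $\gamma$-light *cells*, on each of which the sign of $u-u'$ is constant for all $u,u'\in S$.

The *state* of leaf $\lambda$ at $k$ is $\{u\in S:u(k)\le g_\lambda(k)\}$. The state of the group is the tuple of its leaf states. Along a cell, the group states form a word on a bounded alphabet, with weights $z^k$. Choose a filling of this word by Proposition 4.2.

*Step 3: realizing the filling.* Let $[k_1,k_2]$ be an interval of the filling, and let $E_\lambda$ be the state of leaf $\lambda$ at both of its ends. On this interval, put

$$g'_\lambda(k)=\max\Big\{0,\ \max_{u\in E_\lambda}u(k),\ g_\lambda(k_1)-\delta(k-k_1),\ g_\lambda(k_2)-\delta(k_2-k)\Big\}.$$

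This obeys the speed limit and agrees with $g_\lambda$ at $k_1$ and $k_2$. If $\lambda'\preceq\lambda$ are leaves of the group, then $E_{\lambda'}\subseteq E_\lambda$, so (2) holds term by term.

The state of $g'_\lambda$ is $E_\lambda$ throughout the interval. To see this, take $u'\in S\setminus E_\lambda$. It exceeds the first two terms, because tracks are positive and their order is fixed on the cell. It exceeds the last two by (A1), because it exceeds $g_\lambda$ at $k_1$ and at $k_2$.

Doing this for all segments, groups and intervals gives a deliverable plan $(z,g')$.

*Step 4: lowering the leaves.* Assign cones to each leaf $\lambda$ as follows.

- For each filling interval with $E_\lambda\ne\emptyset$, take the cone of a highest track of $E_\lambda$ over that interval.
- For each singleton segment $\{k\}$, take the cone over $\{k\}$ of a highest track $p\in P$ with $p(k)\le g_\lambda(k)$, if there is one.

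All these cones lie below $g'_\lambda$. Let $\hat g_\lambda$ be the maximum of 0 and the cones of all leaves $\lambda'\preceq\lambda$. Then $\hat g$ satisfies (2) and (3), and $\hat g_\lambda\in\mathcal T_Q$ for a bounded $Q$. Also $\hat g_\lambda\le g'_\lambda$, since $g'$ satisfies (2).

Hence $\hat g_\lambda$ has the same state as $g'_\lambda$ on every cell. On singleton segments, it lies on the same side of every track as $g_\lambda$.

*Step 5: the error so far.* Fix $\lambda,p,t$, and compare $H(\lambda,p,t)$ for $(z,g)$ and $(z,\hat g)$. Singleton segments contribute no error. Each of the following contributes at most $\varepsilon Z$:

- the segment in which the row of $\lambda$ is opened;
- a cell that contains both $t$ and $t+1$;
- all cells in which $p-u$ changes sign for some $u\in S$. Each segment has at most $2Gh\kappa$ of these, and each has weight at most $\gamma Z$.

In any other cell, the state of the group determines whether $S$ screens $p$ from the leaf. If it does, the state also determines on which side of the leaf $p$ lies. The error in such a cell is therefore at most the $1$-norm change in its occupation vector, plus the weight on which $p$ is not screened from $g_\lambda$. By Propositions 4.2 and 4.1, these errors sum to at most $2\varepsilon Z$. The total is at most $5\varepsilon Z$.

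*Step 6: the weights.* For a cone $c$, the indicator $\mathbf 1[c(k)<p(k)]$ changes at most $\kappa$ times on the cone's interval. It changes at most once on either side, because $p-c$ is monotone there by (A1). Thus $\mathbf 1[\hat g_\lambda(k)<p(k)]$ changes at most $Q(\kappa+2)$ times. Put $\zeta=\varepsilon/(2Q(\kappa+2)+2)$.

To construct $\mathcal Z$, enumerate all partitions of the control points into at most $2/\zeta+1$ intervals. For each partition, enumerate all ways of assigning a range $[j\zeta Z,(j+1)\zeta Z]$, with integer $0\le j\le1/\zeta$, to each right endpoint. By linear programming, look for a sequence that satisfies (4) and whose partial sums at these endpoints lie in the assigned ranges. If there is one, add it to $\mathcal Z$. This takes polynomial time.

Now take a $\zeta$-light partition for $z$, together with ranges that contain its partial sums. The corresponding program is feasible and yields some $\hat z\in\mathcal Z$. The partial sums of $z$ and $\hat z$ differ by at most $\zeta Z$ at the endpoints. By monotonicity and lightness, they differ by at most $2\zeta Z$ everywhere. Summation by parts shows that replacing $z$ by $\hat z$ changes each entry of $H$ by at most $(Q(\kappa+2)+1)\cdot2\zeta Z=\varepsilon Z$. □

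### 4.3 An Approximation Scheme

**Theorem 4.2** *Fix $\kappa$, $w$ and $\varepsilon>0$. Consider instances that satisfy (A1) and (A2), and in which each voxel has nonzero coefficients only within $w$ consecutive rows. A deterministic polynomial-time algorithm either correctly reports that Formulation 2.1 is infeasible or returns a deliverable plan with*

$$L_v-\varepsilon\Gamma Z\le d_v\le U_v+\varepsilon\Gamma Z\qquad\forall v\in V. \tag{9}$$

*If Formulation 2.1 is feasible with optimal value $\mathrm{OPT}$, the plan gives at least $\mathrm{OPT}$ target voxels a dose of at least $\bar d-\varepsilon\Gamma Z$.*

*Proof.* We may assume $\varepsilon\le1$ and $w\ge2$. Apply Proposition 4.3 with $\varepsilon/12$, and fix $z\in\mathcal Z$. Build a layered network as follows.

- A node in layer $i$ assigns members of $\mathcal T_Q$ to the leaves of rows $\max(1,i-w+1),\dots,i$, subject to (2).
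- An arc joins nodes in consecutive layers if they agree on their common rows.
- Each voxel is assigned to one layer whose rows determine its dose. A node is deleted if it violates (9) for a voxel of its layer.
- The profit of a node is the number of target voxels of its layer with $d_v\ge\bar d-\varepsilon\Gamma Z$.

The network has polynomial size. Paths through all layers correspond exactly to deliverable plans with weights $z$ and trajectories in $\mathcal T_Q$ that satisfy (9). Return a path of maximum profit over all $z\in\mathcal Z$, and report infeasibility if there is no path.

If Formulation 2.1 is feasible, Propositions 4.3 and 2.1 turn an optimal plan into such a path, with profit at least $\mathrm{OPT}$. □

A fixed number of dose-volume constraints can be included by adding one counter per constraint to the nodes. Their volumes are then met exactly, and their dose thresholds to within $\varepsilon\Gamma Z$.

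The running time is unlikely to be made polynomial in $1/\varepsilon$.

**Proposition 4.4** *Unless P = NP, no algorithm with the guarantee of Theorem 4.2 runs in time polynomial in both the input size and $1/\varepsilon$, even for $m=w=\kappa=1$.*

*Proof.* Given a 3-SAT formula with $K$ variables, take $n=\delta=3$, $\bar M=\Delta=1$, $Z=K$, and the constant tracks $1,2,3$. At control point $k$, tracks 1 and 3 stand for the two literals of variable $k$.

Each clause has a voxel with limits $[1,3]$ and coefficient 1 on each of its literals. Each $k$ has a voxel with limits $[0,0]$ and coefficient 1 on track 2 at $k$. Then $\Gamma\le6$, and a satisfying assignment gives a feasible plan with $z^k\equiv1$.

With $\varepsilon=1/(30K)$, a returned plan violates the limits by at most $1/5$. Every clause then has a literal that is open with weight at least $4/15$. No variable has both literals open with such a weight, since track 2 would then be open too. So the formula is satisfiable exactly when a plan is returned. □

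## 5. Conclusions

We have answered two questions about VMAT for dose models whose tracks can be followed by the leaves and change order a bounded number of times. First, if each voxel is reached through a bounded number of adjacent rows, then feasibility and the dose-volume objective of [1] can be resolved in polynomial time up to any fixed tolerance $\varepsilon\Gamma Z$. Second, the worst-case relative gap to ideal IMRT has order $(\tau/K)^{1/3}$ when both plans have the same weight allowance per control point. Varying the weight within that allowance does not improve the order. Doubling the peak weight, with fast ramps and the same total, improves it to $(\tau/K)^{1/2}$.

These are worst-case results, and we report no computational experiments. The exponent of the approximation scheme grows very quickly with $1/\varepsilon$, so Theorem 4.2 classifies the problem rather than supplying a clinical solver. The lower bounds use sharp beam edges, and a fixed penumbra may allow faster rates. Determining those rates, and treating variable gantry speed and rotated collimators, are left for future work.

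## References

[1] K. Akartunalı, V. Mak-Hau, and T. Tran. A unified mixed-integer programming model for simultaneous fluence weight and aperture optimization in VMAT, Tomotherapy, and Cyberknife. *Comput. Oper. Res.*, 56:134–150, 2015.

[2] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.*, 8:121–164, 2012.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41:153–180, 1994.

[4] N. Boland, H. W. Hamacher, and F. Lenzen. Minimizing beam-on time in cancer radiation treatment using multileaf collimators. *Networks*, 43:226–240, 2004.

[5] T. Bortfeld. The number of beams in IMRT: theoretical investigations and implications for single-arc IMRT. arXiv:0909.3332, 2009.

[6] T. Bortfeld and S. Webb. Single-arc IMRT? *Phys. Med. Biol.*, 54:N9–N20, 2009.

[7] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4:467–489, 1989.

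[8] D. Z. Chen, S. Luan, and C. Wang. Coupled path planning, region optimization, and applications in intensity-modulated radiation therapy. *Algorithmica*, 60:152–174, 2011.

[9] D. Craft and T. Bortfeld. On the tradeoff between treatment time and plan quality in rotational arc radiation delivery. arXiv:0910.4934, 2009.

[10] D. Craft, D. McQuaid, J. Wala, W. Chen, E. Salari, and T. Bortfeld. Multicriteria VMAT optimization. *Med. Phys.*, 39:686–696, 2012.

[11] P. Dursun. *The Determination of Treatment Plans for Volumetric Modulated Arc Therapy*. PhD thesis, Boğaziçi University, 2019.

[12] M. Ehler, M. Gräf, S. Neumayer, and G. Steidl. Curve based approximation of measures on manifolds by discrepancy minimization. arXiv:1910.06124, 2019.

[13] L. Engberg and A. Forsgren. On tradeoffs between treatment time and plan quality of volumetric-modulated arc therapy with sliding-window delivery. arXiv:1810.08610, 2018.

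[14] Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. In *Proc. COLT*, pages 325–332, 1996.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[16] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 63(3):21, 2016.

[17] D. Papp and J. Unkelbach. Direct leaf trajectory optimization for volumetric modulated arc therapy planning with sliding window delivery. *Med. Phys.*, 41:011701, 2014.

[18] F. Peng, X. Jia, X. Gu, M. A. Epelman, H. E. Romeijn, and S. B. Jiang. A new column-generation-based algorithm for VMAT treatment plan optimization. *Phys. Med. Biol.*, 57:4569–4588, 2012.

[19] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37:25–38, 1969.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

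[21] C. Wang, S. Luan, G. Tang, D. Z. Chen, M. A. Earl, and C. X. Yu. Arc-modulated radiation therapy (AMRT): a single-arc form of intensity-modulated arc therapy. *Phys. Med. Biol.*, 53:6291–6303, 2008.

[22] S. Webb and D. McQuaid. Some considerations concerning volume-modulated arc therapy: a stepping stone towards a general theory. *Phys. Med. Biol.*, 54:4345–4360, 2009.

## APPENDIX

### Detailed Technical Results

*Proof of Proposition 4.1.* We may assume that some weight is positive. Draw $k$ with probability proportional to $z^k$, and let $\pi(p,S)$ be the probability that $S$ does not screen $p$ from $f$ at $k$. We need a set $S$ of bounded size with $\pi(p,S)\le\varepsilon$ for all $p$.

Fix $k$ and a list of $r+1$ tracks. At most two entries are not screened by the others, namely the nearest one on each side of $f(k)$. So if $u_0,\dots,u_r$ are drawn independently from any distribution on $P$, symmetry gives

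$$\mathbb E\,\pi(u_0,\{u_1,\dots,u_r\})\le\frac2{r+1}.$$

By the minimax theorem, there is a distribution on sets $S$ of at most $r$ tracks such that $\mathbb E\,\pi(p,S)\le2/(r+1)$ for every $p$.

Draw independent pairs $(k_j,S_j)$, $j=1,\dots,J$, from these two distributions, and put

$$\alpha_j=\max\big(\{0\}\cup\{u(k_j):u\in S_j,\ u(k_j)\le f(k_j)\}\big),$$

$$\beta_j=\min\big(\{n+1\}\cup\{u(k_j):u\in S_j,\ u(k_j)>f(k_j)\}\big).$$

The indicator that $S_j$ fails to screen $p$ at $k_j$ is $\mathbf 1[\alpha_j<p(k_j)]-\mathbf 1[\beta_j\le p(k_j)]$. Apply Proposition 3.2 and the VC bound to each of the two terms. Then average over the $k_j$, using Jensen's inequality. This gives

$$\mathbb E\max_p\frac1J\sum_j\pi(p,S_j)\le\frac2{r+1}+C\sqrt{\kappa/J}.$$

The right side is at most $\varepsilon$ for suitable $r=O(1/\varepsilon)$ and $J=O(\kappa/\varepsilon^2)$. Fix sets $S_j$ for which the maximum is at most $\varepsilon$, and let $S$ be their union. Then $|S|\le rJ$, and $\pi(p,S)\le\min_j\pi(p,S_j)\le\varepsilon$ for every $p$. □

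*Proof of Proposition 4.2.* Call a filling *short* if it has fewer than $2^\sigma$ intervals. We first show that the occupation vector of any word is a convex combination of those of its short fillings.

Assign arbitrary real scores to the letters. Choose a letter of highest score among those present, and fill from its first occurrence to its last. The two remaining pieces do not contain that letter, and we treat them recursively. The result is a short filling in which no position has a lower score than before. So no linear function separates the original occupation vector from those of the short fillings, which proves the claim.

Now put $\gamma=\varepsilon/(2\sigma)$. Cut the word into $J\le2/\gamma+1$ parts, each a singleton or of weight at most $\gamma W$. By the claim, the occupation vector of the whole word is a sum of $J$ convex combinations of short fillings, one for each part.

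This is a feasible linear system in nonnegative variables with $J+\sigma$ equations. A basic solution has at most $J+\sigma$ positive variables, so at most $\sigma$ parts use more than one filling. None of these parts is a singleton. Choosing one short filling in each of them changes the occupation vector by at most $\sigma\cdot2\gamma W=\varepsilon W$. The resulting filling has at most $J2^\sigma$ intervals. □
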